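# The Price of Composition for Truncated Noise: Sharp Hard Error Bounds as δ → 0

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated noise gives differentially private answers an error bound that holds with probability one. Sommer, Abfalterer, Zingg, and Mohammadi searched numerically for the best such noise under $n$-fold composition. We determine the smallest possible hard bound for sensitivity-one queries of unbounded range. For fixed $\varepsilon$ and $L=\ln(1/\delta)\to\infty$, uniformly in $n$, it is
$$\frac{1+o(1)}{\varepsilon}\;\inf_{t>0}\,(1+t)\left[\pi\sqrt{\frac{nL}{2t}}+L\ln\Big(1+\frac{\min(n,L)}{t}\Big)\right].$$
An explicit log-concave noise attains this value. The lower bound covers every adaptive composition of mechanisms that read one query value at a time, whether additive or not. If also $n\to\infty$, then symmetric log-concave noise certified by the Extended Moments Accountant is asymptotically optimal for the whole trade-off between the hard bound and any $L_p$ utility-loss. Finally, one secret truncation point shared by all queries removes the logarithmic factor, even for adaptive queries. In the same limit, this is optimal among all mechanisms up to a constant factor, and up to $1+o(1)$ when $L/n$ tends to $0$ or $\infty$.

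## 1 Introduction

Some applications of differential privacy need every answer to lie within a known distance $R$ of the truth. Truncating the noise achieves this, but it creates *distinguishing events*: outputs that are possible for one dataset and impossible for its neighbor. Their probability accumulates under composition. The noise must therefore become very thin near its boundary, while a steep descent itself causes privacy loss.

Sommer et al. [1] optimized this trade-off by gradient descent. They searched over additive, symmetric, monotone noise, and they extended the Moments Accountant [2] to distinguishing events. They had no way to bound the distance of their noise from the optimum.

The best analytical result is due to Dagan and Kur [3]. Write $L=\ln(1/\delta)$. They showed that i.i.d. bounded noise achieves $R=O(\sqrt{nL}/\varepsilon)$ for $\varepsilon\le1$ and $L\le n/(\log^2 n\,(\log\log n)^4)$. They also showed that unimodal i.i.d. noise misses the optimal order once $L$ grows faster than $n/\log^2 n$, and they conjectured that unimodality is not needed. The optimal radius, the optimal shape, and the power of other forms of composition remained open.

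**Summary of contribution.** For fixed $\varepsilon$ and $\delta\to0$:

- We find the **optimal hard bound under composition**, up to $1+o(1)$ and for every number of queries, with an explicit noise that attains it.
- We prove a **converse to the Extended Moments Accountant**. For many queries, optimizing this accountant over symmetric log-concave noise asymptotically loses nothing in radius or utility.
- We quantify the **price of composition** and remove it with a single shared secret.

**Our contribution in detail.**

1. We construct a noise family and prove a privacy guarantee for all $n,\varepsilon,\delta$ (Proposition 5). For many queries it has a squared-cosine core and doubly exponential tails.
2. We prove a matching lower bound (Theorem 6). It assumes no shape, no additivity and no identical distribution. It allows public coins, repeated visits to a query, and mechanisms chosen in the light of earlier outputs.
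3. For $n\to\infty$, we extend the optimality of accountant-certified log-concave noise to radius and $L_p$ utility-loss jointly (Theorem 7).
4. We show that a secret random truncation point gives radius $\Theta((\sqrt{nL}+L)/\varepsilon)$ for adaptive queries (Theorem 9). For $n\to\infty$, composition reaches this order exactly when $L=O(n/\ln^2n)$ (Corollary 10). This closes the gap in [3] and confirms their conjecture for fixed $\varepsilon$.

## 2 Background

### 2.1 Differential Privacy and Distinguishing Events

**Definition 1 (Approximate Differential Privacy).** A mechanism $M$ is $(\varepsilon,\delta)$-ADP if $\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$ for all neighboring $D,D'$ and all events $S$. For adaptive queries, $M(D)$ is the transcript of the interaction with an arbitrary analyst.

Every query $q$ is real-valued and has sensitivity one: $|q(D)-q(D')|\le1$ for neighbors. An additive mechanism answers the $i$-th query by $q_i(D)+N_i$.

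Let the $N_i$ be i.i.d. with density $f$. Suppose that, for some $\mu>0$ and all $|v|\le1$,
$$\int_{f(x+v)=0}f(x)\,dx\le\omega,\qquad \int_{f(x+v)>0}f(x)^{1+\mu}f(x+v)^{-\mu}\,dx\le e^\alpha .$$
Over $n$ adaptive queries, a distinguishing event occurs with probability at most $n\omega$. By iterated conditioning and Markov's inequality, the total privacy loss is finite and exceeds $\varepsilon$ with probability at most $e^{n\alpha-\mu\varepsilon}$. The composition is therefore $(\varepsilon,\delta)$-ADP if
$$n\omega+e^{n\alpha-\mu\varepsilon}\le\delta. \tag{1}$$
This is the Extended Moments Accountant of [1], with $1-(1-\omega)^n$ bounded by $n\omega$. We call $f$ *certified* when (1) holds.

### 2.2 Composition

**Definition 2 (Composed Mechanism).** A mechanism for $q_1,\dots,q_n$ is *composed* if it builds a public transcript in finitely many steps of the following kind. The transcript so far determines an index $i$ and a randomized map. That map is applied, with fresh coins, to the single number $q_i(D)$, and the result is appended. The answers $a_1,\dots,a_n$ are functions of the transcript, and the whole transcript must be private.

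Independent additive noise is the simplest example. The definition excludes secrets shared between different queries.

### 2.3 Utility and Optimal Noise

**Definition 3 (Radius and Utility-Loss).** A mechanism has *radius* $R$ if, on every dataset, $\max_i|a_i-q_i(D)|\le R$ with probability one. For fixed $p\ge1$, its *utility-loss* is
$$U=\sup_D\Big(\frac1n\sum_i\mathbb E|a_i-q_i(D)|^p\Big)^{1/p}.$$

Our lower bounds use one non-adaptive instance. Datasets are points $x\in\mathbb Z^n$, neighbors satisfy $\|x-x'\|_\infty\le1$, and $q_i(x)=x_i$. Let $R_{\rm comp}$ be the infimum of the radii of composed $(\varepsilon,\delta)$-ADP mechanisms for this instance. Let $R_{\rm all}$ be the same infimum over all mechanisms. Our upper bounds hold for arbitrary adaptive queries of sensitivity one.

Throughout, $L=\ln(1/\delta)$ and $m=\min(n,L)$.

## 3 Approach & Theoretic Results

We first reduce the accountant to a condition on the slope of the noise and construct a noise that meets it with equality. We then state the converse results, and finally leave the class of composed mechanisms. The proofs are in the appendix.

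### 3.1 A Criterion for Log-Concave Noise

**Lemma 4.** Let $N$ have a positive, even, log-concave density $f$ on $\mathbb R$, with score $\sigma=-f'/f$. Suppose that $z\ge0$ and
$$\mathbb E\cosh(\lambda\sigma(N))\le e^\alpha,\qquad \Pr[N>z]\le\frac{\delta}{2n},\qquad \Big(\lambda-\frac12\Big)\varepsilon\ge n\alpha+\ln\frac2\delta .$$
Then $N$ conditioned on $|N|\le z+1$ is certified.

### 3.2 Noise Model

For $\alpha>0$ define
$$G(y)=e^\alpha-\cosh y+y\sinh y,\qquad J(y)=\int_0^y\frac{\cosh t}{G(t)}\,dt .$$
Our noise density is given parametrically by
$$f\big(\lambda J(y)\big)\ \propto\ 1/G(y),\qquad y\in\mathbb R. \tag{2}$$
For small $\alpha$ and $y$ we have $G(y)\approx\alpha+y^2/2$, which gives a squared cosine. For large $y$ we have $J'(y)\approx1/y$, which gives a doubly exponential tail.

**Proposition 5.** Let $n\ge1$, $\varepsilon,\alpha>0$ and $\delta\in(0,1)$. Put
$$\lambda=\frac12+\frac{n\alpha+\ln(2/\delta)}{\varepsilon}.$$
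The noise (2), truncated at radius $1+\lambda J(\alpha+\ln(2n/\delta))$, is certified.

### 3.3 The Optimal Radius

Define
$$\rho(n,L)=\inf_{t>0}\,(1+t)\left[\pi\sqrt{\frac{nL}{2t}}+L\ln\Big(1+\frac mt\Big)\right]. \tag{3}$$

**Theorem 6 (Optimal Truncation).** Fix $\varepsilon>0$. As $\delta\to0$, uniformly in $n\ge1$,
$$R_{\rm comp}=(1+o(1))\,\rho(n,L)/\varepsilon .$$
The noise of Proposition 5, with a suitable $\alpha$, attains this value.

The first term in (3) is the width of the core. The second is the length of the tail that suppresses distinguishing events. The parameter $t=n\alpha/L$ divides the privacy budget between them.

### 3.4 Radius and Utility Together

**Theorem 7 (Converse to the Accountant).** Fix $\varepsilon,\gamma>0$ and $p\ge1$. For all sufficiently large $n$ and sufficiently small $\delta$, with no relation required between them, the following holds. If a composed $(\varepsilon,\delta)$-ADP mechanism for the instance of Section 2.3 has radius $R$ and utility-loss $U$, then some certified, even, log-concave noise has radius at most $(1+\gamma)R$ and utility-loss at most $(1+\gamma)U$.

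In this limit, the restrictions used in [1] cost nothing: additivity, identical noise, symmetry, monotonicity, and accounting by moments.

### 3.5 A Secret Truncation Point

Take any noise $N$, and write $F(r)=\Pr[|N|\le r]$. Choose $r$ with $F(r)>0$, together with $\varepsilon_1>0$ and $\delta_0\in(0,1)$. Let
$$B_0=r+\min\{E,\ln(1/\delta_0)\}/\varepsilon_1,$$
where $E$ is a standard exponential variable. The mechanism has two steps.

1. Before the first query, draw $B$ from the law of $B_0$ reweighted by $F(B_0)^n$. Keep $B$ secret.
2. Answer each query with a fresh copy of $N$ conditioned on $|N|\le B$.

**Proposition 8.** Suppose that i.i.d. noise $N$ is $(\varepsilon_0,\delta_0)$-ADP for $n$ adaptive queries. Then the mechanism above has radius $r+\ln(1/\delta_0)/\varepsilon_1$, and for $n$ adaptive queries it is
$$\big(\varepsilon_0+\varepsilon_1,\ 2e^{\varepsilon_1}\delta_0/F(r)^n\big)\text{-ADP}.$$

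A tail mass $1-F(r)=o(L/n)$ thus changes $\ln(1/\delta)$ only by $o(L)$. Lemma 4, with its public truncation point, asks for a tail mass of about $\delta/n$.

**Theorem 9 (All Mechanisms).** Fix $\varepsilon>0$ and let $\delta\to0$. Uniformly in $n$,
$$R_{\rm all}=\Theta\big((\sqrt{nL}+L)/\varepsilon\big).$$
If $n=o(L)$, then $R_{\rm all}=(1+o(1))L/\varepsilon$. If $L=o(n)$, then $R_{\rm all}=(1+o(1))\pi\sqrt{2nL}/\varepsilon$. A secret truncation point attains all three bounds.

## 4 Evaluation

We now evaluate (3) analytically.

### 4.1 Few Compositions

For fixed $n$, we have $\rho(n,L)/L\to\kappa_n$, where
$$\kappa_n=\inf_{t>0}(1+t)\ln(1+n/t).$$
In particular $\kappa_1=1$, $\kappa_2=2$, $\kappa_3\approx2.746$, and $\kappa_n\sim\ln n$.

In the same units, composing truncated Laplace noise [6] with budget $\varepsilon/n$ per query gives the constant $n$. This is optimal for one or two queries and for no larger number. The usual calibration of a truncated Gaussian uses standard deviation about $\sqrt{2nL}/\varepsilon$ and cuts at about $\sqrt{2L}$ deviations. It gives the constant $2\sqrt n$.

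### 4.2 Many Compositions

For large $m$, values $t>3$ in (3) are worse than $t=1$. Indeed, $(1+t)/\sqrt t$ is minimal at $t=1$, and $t\ln(1+m/t)\ge3\ln(1+m/3)\ge2\ln(1+m)$. Hence, as $m\to\infty$,
$$\pi\sqrt{2nL}+L\ln(m/3)\ \le\ \rho(n,L)\ \le\ \pi\sqrt{2nL}+2L\ln(1+m). \tag{4}$$
When the logarithmic term dominates, small fixed values of $t$ show that the left side is asymptotically exact. We obtain these leading terms.

| Regime | $\varepsilon R_{\rm comp}$ | $\varepsilon R_{\rm all}$ |
|---|---|---|
| $n$ fixed | $\kappa_nL$ | $L$ |
| $n\to\infty$, $n=o(L)$ | $L\ln n$ | $L$ |
| $n=\Theta(L)$ | $L\ln n$ | $\Theta(L)$ |
| $L=o(n)$, $n=o(L\ln^2L)$ | $L\ln L$ | $\pi\sqrt{2nL}$ |
| $L\ln^2L=o(n)$ | $\pi\sqrt{2nL}$ | $\pi\sqrt{2nL}$ |

**Corollary 10 (Price of Composition).** Fix $\varepsilon$, and let $n\to\infty$ and $\delta\to0$. The ratio $R_{\rm comp}/R_{\rm all}$ stays bounded if and only if $L=O(n/\ln^2n)$. It tends to one if and only if $L=o(n/\ln^2n)$.

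## 5 Discussion

**Closeness to truncated Gaussians.** The experiments in [1] minimize utility-loss at a fixed radius, and for squared loss they find nearly Gaussian shapes. This is consistent with Theorem 7. For small scores, the condition in Lemma 4 is approximately a bound on Fisher information, and the Gaussian minimizes variance under such a bound. Minimizing the radius leads to the different shape (2).

**Limitations.** Our optimality statements keep $\varepsilon$ fixed, let $\delta\to0$, and give no rate of convergence. We claim no numerical improvement at the parameters of [1]. The lower bounds use queries of unbounded range. Theorem 7 says nothing about bounded $n$, and we do not treat sub-sampling.

## 6 Related Work

**Hard and maximum error.** Steinke and Ullman [5] proved a lower bound of order $\sqrt{nL}/\varepsilon$ on the maximum error, for a wide range of $\delta$. Ghazi, Kumar, and Manurangsi [4] matched it in expectation for batches of queries. Dagan and Kur [3] matched it with probability one in the range stated above, and they already used very rapidly decaying tails. Geng et al. [6] analyzed truncated Laplace noise for one query.

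**Optimal noise under composition.** The Cactus and Schrödinger mechanisms [7, 8] minimize KL divergence and Fisher information under a cost constraint. Gilani et al. [9] optimize Rényi divergence numerically. Harrison and Manurangsi [10] give a convex program for bounded noise under approximate Rényi privacy. These works optimize a divergence, whereas Theorems 6 and 7 concern the $(\varepsilon,\delta)$ guarantee itself. It is classical that the squared cosine minimizes Fisher information on an interval, and Farokhi and Sandberg [11] used this for privacy.

**Techniques.** The independence of inputs given a transcript is used as in McGregor et al. [12]. Our random-sign tests follow the fingerprinting method [5]. Building noise from a testing profile is the idea behind canonical noise distributions [13]. For fixed $n$ we use a mixability theorem of Wang and Wang [14]. The constant $\kappa_n$ also appears in the merging of p-values by their harmonic mean [15].

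A shared secret threshold is familiar from the sparse vector technique, and a random common radius from the $\ell_\infty$ mechanism of [5]. The reweighting in Proposition 8 is related to repeat-until-accepted arguments [16, 17], which raise the confidence of batch mechanisms. Here it takes place before the queries are known.

## 7 Conclusion

For fixed $\varepsilon$ and $\delta\to0$, one explicit noise family gives the asymptotically smallest hard bound for every number of composed queries. Distinguishing events cost composed mechanisms a term of order $L\ln(1+m)/\varepsilon$, and one shared secret reduces it to $L/\varepsilon$. The leading constant of $R_{\rm all}$ for $n=\Theta(L)$ remains open.

## References

[1] D. M. Sommer, L. Abfalterer, S. Zingg, E. Mohammadi. Learning numeric optimal differentially private truncated additive mechanisms. arXiv:2107.12957, 2021.

[2] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

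[3] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022. arXiv:2012.03817.

[4] B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT 2021. arXiv:2012.09116.

[5] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality 7(2), 2016.

[6] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[7] W. Alghamdi et al. Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. arXiv:2207.00420, 2022.

[8] W. Alghamdi et al. Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity. ISIT 2023.

[9] A. Gilani et al. Optimizing noise distributions for differential privacy. ICML 2025.

[10] C. Harrison, P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

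[11] F. Farokhi, H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. Automatica 99, 2019.

[12] A. McGregor et al. The limits of two-party differential privacy. FOCS 2010.

[13] J. Awan, J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. NeurIPS 2022.

[14] B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. J. Multivariate Analysis 102, 2011.

[15] V. Vovk, R. Wang. Combining p-values via averaging. Biometrika 107, 2020.

[16] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.

[17] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS 2023.

## A Upper Bounds for Composition

**Conventions for all proofs.** To prove a uniform statement, we take an arbitrary sequence of parameters with $\delta\to0$ and pass to subsequences as needed. A small constant $\gamma\in(0,1/8)$ is fixed first and sent to zero last. Constants in $O(\gamma)$ are absolute. Other asymptotic notation may depend on $\gamma,\varepsilon,p$.

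**Proof of Lemma 4.** Let $\tilde f$ be the truncated density. Conditioning on $|N|\le z+1$ makes $|N|$ stochastically smaller. Since $\cosh(\lambda\sigma(x))$ is nondecreasing in $|x|$, the first two hypotheses also hold under $\tilde f$. In particular, we may take $\omega=\delta/(2n)$.

Let $|v|\le1$, with $x$ and $x+v$ in the support. We have
$$\ln\frac{\tilde f(x)}{\tilde f(x+v)}=\int_0^1v\,\sigma(x+tv)\,dt,$$
and log-concavity gives
$$\frac{\ln\tilde f(x)+\ln\tilde f(x+v)}2\le\int_0^1\ln\tilde f(x+tv)\,dt .$$
Add $\lambda$ times the first relation to the second, exponentiate, and apply Jensen's inequality:
$$\tilde f(x)^{\lambda+1/2}\,\tilde f(x+v)^{1/2-\lambda}\le\int_0^1\tilde f(x+tv)\,e^{\lambda v\sigma(x+tv)}\,dt .$$
The integral of the right side over all such $x$ is at most
$$\int\tilde f\,e^{\lambda v\sigma}=\int\tilde f\cosh(\lambda v\sigma)\le e^\alpha,$$
because $\sigma$ is odd. Thus (1) holds with $\mu=\lambda-1/2$. ∎

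**Proof of Proposition 5.** Since $G'(y)=y\cosh y$, we have $G(y)\ge e^\alpha-1+y^2/2>0$. Also $J'(y)\sim1/|y|$, so $J$ is an odd increasing bijection of $\mathbb R$.

At $x=\lambda J(y)$, the score of (2) is $(G'/G)/(\lambda J')=y/\lambda$. It is increasing, so the density is log-concave. The variable $y$ has density proportional to $\cosh y/G(y)^2$, and
$$\Big(\frac{\sinh y}{G(y)}\Big)'=(e^\alpha-\cosh y)\,\frac{\cosh y}{G(y)^2}.$$
Since $\sinh y/G(y)\to0$ at $\pm\infty$, integration gives $\mathbb E\cosh y=e^\alpha$. Symmetry and Markov's inequality give $\Pr[y>Y]\le e^{\alpha-Y}$. Apply Lemma 4 with $z=\lambda J(Y)$ and $Y=\alpha+\ln(2n/\delta)$. ∎

**Two estimates for $J$.** For $Y\ge1$,
$$J(Y)\le\frac{\pi}{\sqrt{2\alpha}}+2+\ln Y. \tag{5}$$
To see this, split the integrand as $1/G+(\cosh t-1)/G$. The first part is at most $1/(\alpha+t^2/2)$. For the second, use
$$G(t)\ge(\cosh t-1)\big(t\coth(t/2)-1\big)\ge(\cosh t-1)\max(1,t-1).$$

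As $\alpha\to\infty$, uniformly in $Y\ge\alpha$,
$$J(Y)\le\ln(Y/\alpha)+o(1). \tag{6}$$
Indeed, the integral up to $\alpha-\ln\alpha$ is at most $\sinh(\alpha-\ln\alpha)/(e^\alpha-1)=o(1)$. Beyond that point, use $G(t)/\cosh t\ge t\tanh t-1\ge t-2$.

**Proof of Theorem 6, upper bound.** We may assume that $n$ is constant or tends to infinity. In the first case, a fixed $t$ is optimal in (3) within a factor $1+\gamma+o(1)$. In the second, some $t\in[\gamma,3]$ is. This follows from Section 4.2 and the fact that the bracket in (3) decreases in $t$.

Use Proposition 5 with $\alpha=tL/n$ and $Y=\alpha+L+\ln(2n)$. Then $\lambda\varepsilon=(1+t+o(1))L$.

If $\alpha\to\infty$, then $m=n=o(L)$, and (6) gives $J(Y)\le\ln(1+m/t)+o(1)$.

If $\alpha$ is bounded, then $m=\Theta(L)$ and
$$\ln Y\le\ln L+\frac{\alpha+\ln(2n)}L=(1+o(1))\ln(1+m/t)+o(\sqrt{n/L}),$$
and we apply (5).

In both cases $J(Y)\le(1+o(1))\big[\pi\sqrt{n/(2tL)}+\ln(1+m/t)\big]$. Multiplying by $\lambda$ proves the bound. ∎

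## B Lower Bounds for Composition

### B.1 From Mechanisms to Tests

Let $N$ be a random vector in $\mathbb R^n$, and let $v$ be an independent uniform element of $\{\pm1\}^n$. A *test* is a possibly randomized function $\psi(v,y)\in[0,1]$. Put
$$P\psi=\mathbb E\,\psi(v,N),\qquad Q\psi=\mathbb E\,\psi(v,N+v).$$

**Lemma 11.** Consider an $(\varepsilon,\delta)$-ADP mechanism for the instance of Section 2.3, with radius $R$ and utility-loss $U$. There is a finitely supported $N\in[-R,R]^n$ with $\frac1n\sum_i\mathbb E|N_i|^p\le(1+\gamma)U^p$ such that every test satisfies
$$Q\psi\le e^\varepsilon P\psi+C\delta,\qquad C=4(1+\gamma)/\gamma .$$
If the mechanism is composed, the coordinates of $N$ are independent.

**Proof.** Draw $x$ uniformly from $\{1,\dots,K\}^n$, where $K\ge n/\delta$. Let $b(\tau,x)$ be the joint density of the transcript and $x$, extended by zero outside the box. For each $v$,
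$$\sum_x\int\big(b(\tau,x)-e^\varepsilon b(\tau,x+v)\big)_+\,d\tau\le\delta+n/K\le2\delta .$$
Let $\pi_\tau$ be the posterior law of $x$, and put $\delta_\tau=\mathbb E_v\sum_x(\pi_\tau(x)-e^\varepsilon\pi_\tau(x+v))_+$. Then $\mathbb E\,\delta_\tau\le2\delta$.

By Markov's inequality, $\delta_\tau>C\delta$ has probability at most $2/C$. The posterior mean of $\frac1n\sum_i|x_i-a_i(\tau)|^p$ exceeds $(1+\gamma)U^p$ with probability at most $1/(1+\gamma)$. These probabilities sum to less than one.

Choose a transcript that avoids both events and whose posterior lies within distance $R$ of $a(\tau)$. Let $N=x-a(\tau)$ with $x\sim\pi_\tau$. The definition of $\delta_\tau$ gives the test inequality.

For a composed mechanism, each step contributes a likelihood factor that, for fixed $\tau$, depends on only one $x_i$. Hence $\pi_\tau$ is a product law. ∎

Call $-\ln Q\psi$ the *cost* of a test and $\ln(Q\psi/P\psi)$ its *gain*. Lemma 11 implies:

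> **(★)** For fixed $\gamma'>0$ and large $L$, no test has both cost at most $(1-\gamma')L$ and gain at least $(1+\gamma')\varepsilon$.

When tests on independent coordinates are multiplied, their costs add and their gains add.

The statistic $v_iy_i$ equals $Z_i=v_iN_i$ under $P$ and $Z_i+1$ under $Q$. The variable $Z_i$ is symmetric. Write $S_i(j)=\Pr[Z_i\ge j]$. The threshold event $\{v_iy_i\ge j+1\}$ has probability $S_i(j+1)$ under $P$ and $S_i(j)$ under $Q$.

### B.2 A Fixed Number of Queries

**Proof of Theorem 6, lower bound for constant $n$.** For a coordinate $i$ and integers $j\ge0$, put $u_j=-\ln S_i(j)$. Then $u_0\le\ln2$, and $u_j=\infty$ for $j>R$. Define $g_i(w)=u_{j+1}-u_j$ for $w\in[u_j,u_{j+1})$. A threshold test has cost at most $w$ and gain $g_i(w)$.

Each nonempty bounded interval contributes one to $\int dw/g_i$, and the unbounded interval contributes zero. Hence
$$\int_{\ln2}^\infty\frac{dw}{g_i(w)}\le R .$$

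Put $L'=(1-\gamma)L$ and $\tilde g_i(w)=g_i(\ln2+L'w)$. Then $\int_0^1dw/\tilde g_i\le R/L'$. By (★), for large $L$,
$$\sum_i\tilde g_i(w_i)\le(1+\gamma)\varepsilon\qquad\text{whenever }w_i\ge0\text{ and }\sum_iw_i\le1 .$$

Suppose that $W_1,\dots,W_n$ each have density $\nu$ on $[0,1]$ and that $\sum_iW_i\le1$ almost surely. By Cauchy–Schwarz, $(\int\sqrt\nu)^2\le(R/L')\int\tilde g_i\,\nu$. Summing over $i$ gives
$$(1+\gamma)\,\varepsilon R\ \ge\ nL'\Big(\int_0^1\sqrt\nu\Big)^2. \tag{7}$$
For $n=1$, take $W_1$ uniform. For $n=2$, also take $W_2=1-W_1$. This gives $\kappa_1$ and $\kappa_2$.

For $n\ge3$ we use the following theorem of Wang and Wang [14]. *If a distribution has a monotone density on $[0,1]$ and mean in $[1/n,1-1/n]$, then there are $n$ random variables with this distribution whose sum is constant.*

Take $\nu(w)=c/(\theta+w)^2$ with $c=\theta(1+\theta)$. Its mean is continuous in $\theta$ and tends to $0$ and $1/2$ at the two ends of $(0,\infty)$. Choose $\theta$ so that the mean is $1/n$, that is,
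$$c\ln(1+1/\theta)=\theta+1/n.$$
The constant sum is then one, and
$$n\Big(\int\sqrt\nu\Big)^2=nc\ln^2(1+1/\theta)=(1+n\theta)\ln(1+1/\theta)\ge\kappa_n .$$
Together with (7), this proves the bound. ∎

### B.3 Extracting a Log-Concave Noise

A *profile* is a nonzero, integrable, nonincreasing function $d$ on $(0,1)$ with $d(1-s)=-d(s)$ almost everywhere. Put
$$I(s)=\int_0^sd,\qquad z_d(s)=\int_s^{1/2}\frac{dt}{I(t)} .$$
Our profiles satisfy $d(s)=O(\ln(1/s))$ near zero, so $z_d(0+)=\infty$.

Let $N_d=z_d(s)$ for uniform $s\in(0,1)$. Its density at $z_d(s)$ is $I(s)$, and its score there is $d(s)$. Thus $N_d$ has a positive, even, log-concave density, and
$$\mathbb E\cosh(\lambda\sigma(N_d))=\int_0^1e^{\lambda d}.$$

**Proposition 12.** Let $\eta>0$ be sufficiently small in terms of $\gamma$ and $\varepsilon$, and put $s_0=e^{-\eta L}$. Let $n$ and $L$ be large. Given a composed mechanism as in Lemma 11, there are

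- a bounded profile $d$,
- a number $0<\lambda\le L/(\gamma\varepsilon)$, and
- a nonincreasing $\bar z:(0,1/2]\to[0,R]$ with $\big(2\int_0^{1/2}\bar z^{\,p}\big)^{1/p}\le(1+2\gamma)U$,

such that, with $\alpha=\ln\int_0^1 e^{\lambda d}$,
$$n\alpha+L\le(1+8\gamma)\lambda\varepsilon, \tag{8}$$
$$z_d(s)\le(1+\gamma)(\bar z(s)+1)\qquad\text{for }2s_0\le s\le1/2. \tag{9}$$

**Proof.** *Step 1: one profile per coordinate.* Let $P_i,Q_i$ be the laws of $Z_i$ and $Z_i+1$, and let $M_i=(P_i+Q_i)/2$. Sort the atoms by decreasing value of $(Q_i-P_i)/M_i$. Assign them consecutive subintervals of $[0,1]$ whose lengths are their $M_i$-masses, and replace the observation by a uniform point of its subinterval.

The resulting statistic $X_i$ has density $1-d_i/2$ under $P$ and $1+d_i/2$ under $Q$, where $d_i$ is nonincreasing and nonzero. The reflection $z\mapsto1-z$ exchanges $P_i$ and $Q_i$, so $d_i$ is a profile.

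Whenever $X_i$ lies in $[0,s_0]$ or $[1-s_0,1]$, resample it uniformly in that interval. This replaces $d_i$ by its average there. Put $I_i(s)=\int_0^sd_i$. Because the atoms were sorted, every event $A$ with $M_i(A)\in[s_0,1-s_0]$ satisfies
$$Q_i(A)-P_i(A)\le I_i(M_i(A)). \tag{10}$$

If $d_i(0+)>\gamma$, the event $\{X_i\le s_0\}$ has cost at most $\eta L$ and gain at least $\gamma$. For small $\eta$, a product of $\lceil2\varepsilon/\gamma\rceil$ such tests contradicts (★). Discard these $O(1)$ coordinates. The remaining $n'$ coordinates have $|d_i|\le\gamma$. Let $d$ be the average of their profiles.

*Step 2: quantiles.* Put $z_i(s)=\max\{z:\Pr[Z_i\ge z]\ge s\}$, and let $\bar z$ be the average of the remaining $z_i$. We have $2\int_0^{1/2}z_i^p=\mathbb E|N_i|^p$. Jensen's inequality and $n'/n\to1$ give the stated bound on $\bar z$.

For $s\in[2s_0,1/2]$, the interval $[s,1/2]$ is covered by the cells $[S_i(j+1),S_i(j)]$ with integers $0\le j\le z_i(s)$. Consider such a cell, with length $\Delta$ and midpoint $\mu$. Then $s_0\le\mu\le3/4$, and (10) applied to the threshold event gives $\Delta\le I_i(\mu)$.

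Since $I_i$ is $\gamma$-Lipschitz, $I_i\ge(1-\gamma/2)\Delta$ on the cell. Therefore
$$\int_s^{1/2}\frac{dt}{I_i(t)}\le(1+\gamma)(z_i(s)+1).$$
Averaging over $i$ and using the convexity of $x\mapsto1/x$ proves (9).

*Step 3: a product test.* For $\lambda\ge0$, put $\alpha(\lambda)=\ln\int e^{\lambda d}$ and $h=e^{\lambda d-\alpha(\lambda)}$. Define
$$k(\lambda)=\int h\ln h=\lambda\int hd-\alpha(\lambda).$$
We claim that
$$nk(\lambda)\le(1-3\gamma)L\quad\Longrightarrow\quad n'\int hd\le(1+\gamma)\varepsilon. \tag{11}$$

Put $\xi_i=\int hd_i$. Both factors are nonincreasing and $\int d_i=0$, so $0\le\xi_i\le\gamma$. Suppose that (11) fails. Select a set of remaining coordinates with
$$(1+\gamma)\varepsilon<\sum_i\xi_i\le(1+\gamma)\varepsilon+\gamma .$$
Over this set, let $W=\prod_ih(X_i)$ and $\psi=\min(1,e^{-\Lambda}W)$, where $\Lambda=(1-\gamma)L$. Let $T$ be the product law under which $X_i$ has density $h\,(1+d_i/2)/(1+\xi_i/2)$. Then
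$$P\psi\le e^{-\Lambda}\prod_i(1-\xi_i/2),\qquad Q\psi\ge e^{-\Lambda}\prod_i(1+\xi_i/2)\cdot T[\ln W\le\Lambda]. \tag{12}$$

Write $h\ln h=(h\ln h-h+1)+(h-1)$. The first summand is nonnegative and has integral $k$. Hence
$$\mathbb E_T\ln h(X_i)\le(1+\gamma)k+\xi_i/2 .$$

The density $h$ is nonincreasing and constant on $(0,s_0)$, so $\ln h\le\eta L$. The elementary inequality $w^2\le(2+w_+)(e^{-w}-1+w)$, applied at $w=\ln h$, gives
$$h\ln^2h\le(2+\eta L)(h\ln h-h+1).$$
Therefore $\mathbb E_T\ln^2h(X_i)\le(1+\gamma)(2+\eta L)k$.

Under $T$, the variable $\ln W$ thus has mean at most $(1-2\gamma)L+O(1)$ and variance at most $(2+\eta L)L$. Chebyshev's inequality gives $T[\ln W>\Lambda]\le\eta/\gamma^2+o(1)$.

Since $\ln\frac{1+\xi/2}{1-\xi/2}\ge\xi$, (12) shows for small $\eta$ that $\psi$ has gain at least $(1+\gamma/2)\varepsilon$ and cost at most $\Lambda+O(1)$. This contradicts (★) and proves (11).

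*Step 4: the choice of $\lambda$.* Take the largest $\lambda\le L/(\gamma\varepsilon)$ with $nk(\lambda)\le(1-3\gamma)L$. It is positive, because $k$ is continuous and $k(0)=0$. By (11),
$$n\alpha+nk=\lambda n\int hd\le(1+2\gamma)\lambda\varepsilon .$$
Either $nk=(1-3\gamma)L$, or $L=\gamma\lambda\varepsilon$. Since $\alpha,k\ge0$, both cases give (8). ∎

### B.4 Many Queries

Fix a bounded $C^2$ function $\varphi$ on $\mathbb R$ with bounded first and second derivatives, such that $\varphi(s)=\tan(cs)$ on $[-1,1]$, where $c=(1-\gamma)\pi/2$. On this interval,
$$\varphi'=c\,(1+\varphi^2). \tag{13}$$

**Proof of Theorem 6, lower bound for $n\to\infty$.** Take $d,\lambda,\alpha$ from Proposition 12. By (8) and the bound on $\lambda$, we have $\alpha=O(L/n)$.

*The core.* Let $r=z_d(s_1)$ for a small constant $s_1>0$, so that $\Pr[|N_d|>r]=2s_1$. Evaluate $\varphi$ and $\varphi'$ at $N_d/r$. For $s_1$ small enough, (13) gives
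$$\mathbb E\varphi'\ge(1-\gamma)\,c\,(1+\mathbb E\varphi^2)\ge(1-2\gamma)\pi\sqrt{\mathbb E\varphi^2}.$$
Integration by parts and Cauchy–Schwarz give
$$\frac{\mathbb E\varphi'}r=\mathbb E[\varphi\,\sigma(N_d)]\le\Big(\mathbb E\varphi^2\int d^2\Big)^{1/2}.$$
Also $\lambda^2\int d^2\le2(e^\alpha-1)$, because $\cosh y\ge1+y^2/2$. Consequently,
$$r\ge\frac{(1-2\gamma)\pi\lambda}{\sqrt{2(e^\alpha-1)}}\ge(1-2\gamma)\pi\lambda\Big(\frac1{\sqrt{2\alpha}}-1\Big).$$

*The tail.* Jensen's inequality on $[0,s]$ gives $s\,e^{\lambda I(s)/s}\le e^\alpha$. Equivalently, $\lambda I(s)\le s(\alpha+\ln(1/s))$. Hence
$$z_d(2s_0)-r\ \ge\ \lambda\ln\frac{\alpha+\eta L-\ln2}{\alpha+\ln(1/s_1)}\ \ge\ \lambda(\ln m-O(1)).$$

Add the two estimates, and use (8), (9) and $m\to\infty$. With $t=n\alpha/L$, we obtain
$$\varepsilon R\ge(1-O(\gamma))(1+t)\Big[\pi\sqrt{\frac{nL}{2t}}+L\ln m\Big].$$
Evaluating (3) at $\max(t,\gamma)$ shows that the right side is at least $(1-O(\gamma))\rho(n,L)$. ∎

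**Proof of Theorem 7.** We attach a short tail to the noise of Proposition 12. For $s\le2s_0$, define $y(s)\ge0$ by
$$\cosh y(s)=1+\frac{L}{n\sqrt s},$$
and put $y(s)=0$ for larger $s$. Let $d^*=\max(d,y/\lambda)$ on $(0,1/2)$, extended to a profile. Then $z_{d^*}\le z_d$ on $(0,1/2]$, and
$$\int_0^1\cosh(\lambda d^*)\le e^\alpha+\frac{4L}{n}\sqrt{2s_0}\le e^{\alpha+o(L/n)}. \tag{14}$$

Let $\ell=z_{d^*}(\delta/(2n))-z_{d^*}(2s_0)$ be the length of the new tail. We have $\int_0^sd^*\ge s\,y(s)/\lambda$. Substituting $w=\ln(L/(n\sqrt s))$ gives
$$\ell\le2\lambda\int_{w_0}^{L}\frac{dw}{\operatorname{arcosh}(1+e^w)},\qquad w_0=\ln\frac{L}{n\sqrt{2s_0}} .$$
The denominator is at least $e^{w/2}$ for $w\le0$ and at least $\max(1,w)$ for $w\ge0$.

If $\ln n\le\eta L/4$, then $w_0\ge\eta L/4$ and the integral is $O(1)$. Otherwise it is at most $2e^{-w_0/2}+1+\ln L=o(\sqrt{n/L})$. Thus $\ell=O(L)+o(\sqrt{nL})$. By Theorem 6 and (4), $\ell=o(R)$.

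Dilate $N_{d^*}$ by a factor $b=1+9\gamma$. By (8) and (14), Lemma 4 applies with $b\lambda$ in place of $\lambda$ and with $z=b\,z_{d^*}(\delta/(2n))$. By (9), the resulting certified noise has radius at most $(1+O(\gamma))R$.

Its upper $s$-quantile, for $s\le1/2$, is at most
$$b\big[(1+\gamma)(\bar z(s)+1)+\ell\,\mathbf 1_{s<2s_0}\big]+1 .$$
Minkowski's inequality bounds its utility-loss by $(1+O(\gamma))U+O(1+\ell s_0^{1/p})$. The last term is $o(\sqrt n)$.

It remains to show that $U=\Omega(\sqrt n)$. Jensen's inequality gives $\cosh(\lambda\int|d|)\le e^\alpha$, so $\lambda\int|d|=O(\alpha+\sqrt\alpha)$. By (8), $\alpha\le2\lambda\varepsilon/n$ and $\lambda\to\infty$. Hence $\max I=O(n^{-1/2})$ and $z_d(1/4)=\Omega(\sqrt n)$. Now (9) gives $\bar z(1/4)=\Omega(\sqrt n)$, and therefore $U=\Omega(\sqrt n)$. Rescaling $\gamma$ completes the proof. ∎

## C Other Proofs

**Proof of Proposition 8.** Put $g(t)=\Pr[B_0\ge t]$. The joint law of the noise is the original product law reweighted by $g(\max_i|N_i|)/Z$, where $Z=\mathbb E\,g(\max_i|N_i|)\ge F(r)^n$. The constant $Z$ depends on neither the dataset nor the analyst.

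On input $D$, the transcript law is therefore the original one reweighted by $w_D/Z$, where
$$w_D=g\big(\max_i|a_i-q_i(D)|\big)\in[0,1].$$
We have $g(t)\le e^{-\varepsilon_1(t-r)_+}\le g(t)+\delta_0$. Thus $w_D\le e^{\varepsilon_1}(w_{D'}+\delta_0)$ on every transcript, for neighboring $D,D'$.

Take expectations under the original mechanism and apply its privacy guarantee to the function $\mathbf 1_Sw_{D'}$:
$$\mathbb E_D[\mathbf 1_Sw_D]\le e^{\varepsilon_1}\big(\mathbb E_D[\mathbf 1_Sw_{D'}]+\delta_0\big)\le e^{\varepsilon_0+\varepsilon_1}\,\mathbb E_{D'}[\mathbf 1_Sw_{D'}]+2e^{\varepsilon_1}\delta_0 .$$
Divide by $Z$. ∎

**Proof of Theorem 9.** We may assume that $n=O(L)$ or $L=o(n)$.

*Upper bound for $n=O(L)$.* Put $\varepsilon_0=\gamma\varepsilon$ and $\varepsilon_1=(1-\gamma)\varepsilon$. Use Laplace noise of scale $r=n/\varepsilon_0$. It is $(\varepsilon_0,0)$-ADP for $n$ queries, and $F(r)\ge1/e$. Proposition 8 with $\delta_0=\delta e^{-n-\varepsilon}/2$ gives radius at most
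$$\frac n{\gamma\varepsilon}+\frac{L+n+\varepsilon+1}{(1-\gamma)\varepsilon}.$$
This is $O(L/\varepsilon)$. If $n=o(L)$, it is $(1+O(\gamma))L/\varepsilon$.

*Upper bound for $L=o(n)$.* Put $\varepsilon_0=(1-\gamma)\varepsilon$, $\varepsilon_1=\gamma\varepsilon$ and $\delta_0=\delta^{1+2\gamma}$. Use the noise of Proposition 5 for $(\varepsilon_0,\delta_0)$ with $\alpha=L/n$. Then $\lambda=(2+O(\gamma))L/\varepsilon$.

Let $Y=2+\ln(n/(\gamma L))$ and $r=\lambda J(Y)$. Then $1-F(r)\le2e^{\alpha-Y}\le\gamma L/(2n)$, so $F(r)^n\ge\delta^\gamma$. Proposition 8 gives $(\varepsilon,\delta)$-ADP for small $\delta$. By (5), the radius is at most
$$(1+O(\gamma))\,\pi\sqrt{2nL}/\varepsilon+O(L),$$
and the last term is $o(\sqrt{nL})$.

*Lower bound for every $n$.* The argument of Section B.2, applied to a single coordinate, needs no independence. It gives $\varepsilon R\ge(1-o(1))L$.

*Lower bound for $L=o(n)$.* Take $N$ from Lemma 11. Put $r=\max(R,\sqrt{nL}/\varepsilon)$ and $\Lambda=(1-2\gamma)L$. With $\varphi$ from Section B.4, define
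$$V(y)=\gamma+\frac1n\sum_i\varphi(y_i/r)^2,\qquad \theta(y)=\sqrt{\frac{2\Lambda}{nV(y)}},$$
$$W(v,y)=\prod_i\big(1+\theta(y)\,v_i\,\varphi(y_i/r)\big).$$
Uniformly in $y$, we have $\theta\to0$ and $n\theta/r=O(1)$. Also $\mathbb E_vW(v,y)=1$.

Let $T$ be the law of $(v,N)$ reweighted by $W(v,N)$. Abbreviate $\theta=\theta(N)$, $\varphi_i=\varphi(N_i/r)$ and $\varphi_i'=\varphi'(N_i/r)$. Under $T$, given $N$, the $v_i$ are independent with means $\theta\varphi_i$. By Chebyshev's inequality, with $T$-probability $1-o(1)$,
$$\sum_iv_i\varphi_i=\theta\sum_i\varphi_i^2+o(\sqrt{nL}).$$
On this event $\sum_iv_i\varphi_i=o(n)$, and
$$\ln W(v,N)=\theta\sum_iv_i\varphi_i-\frac{\theta^2}2\sum_i\varphi_i^2+O(n\theta^3)\le\Lambda+o(L).$$

Let $\tilde\theta=\theta(N+v)$, so that $\tilde\theta-\theta=O(\theta/r)$. On the same event, Taylor expansion gives
$$\ln\frac{W(v,N+v)}{W(v,N)}=\frac\theta r\sum_i\varphi_i'+(\tilde\theta-\theta)\sum_iv_i\varphi_i+O\Big(\frac{n\theta^2}r+\frac{n\theta}{r^2}\Big)=\frac\theta r\sum_i\varphi_i'+o(1).$$
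This quantity is $O(1)$. By (13),
$$\frac1n\sum_i\varphi_i'=c\,(1+V(N)-\gamma)\ge(1-2\gamma)\pi\sqrt{V(N)}.$$
So the quantity is at least $\Gamma-o(1)$, where $\Gamma=(1-2\gamma)\pi\sqrt{2n\Lambda}/r$.

Now take $\psi=\min(1,e^{-(1-\gamma)L}W)$. Then $P\psi\le e^{-(1-\gamma)L}$, while
$$Q\psi=\mathbb E_T\frac{\psi(v,N+v)}{W(v,N)}\ge e^{-(1-\gamma)L+\Gamma-o(1)} .$$
By (★), $\Gamma\le(1+\gamma)\varepsilon$ for large $L$. Hence $r\ge(1-O(\gamma))\pi\sqrt{2nL}/\varepsilon$. For small $\gamma$ this exceeds $\sqrt{nL}/\varepsilon$, so $r=R$. ∎

**Proof of Corollary 10.** By (4) and Theorems 6 and 9, the ratio is bounded exactly when $L\ln m=O(\sqrt{nL}+L)$. Since $m\to\infty$, this is equivalent to $L\ln^2m=O(n)$. That condition forces $L=o(n)$ and $m=L$, and it is equivalent to $L=O(n/\ln^2n)$.

In this range $\varepsilon R_{\rm all}\sim\pi\sqrt{2nL}$. By (4), the ratio tends to one exactly when $L\ln L=o(\sqrt{nL})$, which is equivalent to $L=o(n/\ln^2n)$. ∎
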